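# Computational Limits on the Design of Safe Output Feedback Controllers from Noisy Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller designed from noisy data must meet its constraints for every plant compatible with the identification error. For finite-horizon linear-quadratic output feedback, Furieri, Guo, Martin and Ferrari-Trecate ensure this through a small-gain relaxation. We show that, unless P = NP, no polynomial-time method can be guaranteed to improve on it. For multivariable plants and $\ell$ given in unary, it is NP-hard to distinguish problems where a linear controller tolerates $2^\ell$ times the mismatch accepted by the relaxation from problems where no causal controller tolerates $1+2^{-\ell}$ times that mismatch. This holds for both time-invariant and time-varying mismatch. If the mismatch may vary in time, the tolerable level is inapproximable within exponential factors even with one input and one output. These two constructions use exponentially large gains. Finally, for linear controllers and mismatch bounded in both the 2-norm and the ∞-norm, we construct multivariable three-step problems with polynomially bounded data on which the suboptimality of the relaxation grows linearly with the mismatch. On these problems, it is NP-hard to decide whether almost all of this loss is necessary or almost none of it is.

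## I. Introduction

Identification from noisy data returns a model together with an error bound. When inputs and outputs are constrained, this bound determines whether a safe controller exists and how much performance must be given up to obtain one. For a known model, the best safe linear controller solves a convex program [3], [4]. For an uncertain model, the closed loop depends nonlinearly on the error, and designs commonly tighten the constraints instead.

Dean et al. [2] developed such a design for state feedback. Furieri et al. [1] treated noisy output feedback through the input-output parametrization. They bound the suboptimality of their relaxation by a term linear in the mismatch plus a term due to the tightening. They also point out that the relaxation can be infeasible at small error levels. They call the exact robust problem intractable on account of its nonconvexity, but prove no hardness result.

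There are reasons to hope for much better designs. Without constraints, the linear rate of the robust design in [5] can be replaced by a quadratic one through certainty equivalence [6]; see [7] for statistical lower bounds. Over an infinite horizon, robust peak-to-peak performance under time-varying uncertainty has an exact small-gain characterization [8], which leads to convex state-feedback synthesis [9].

The known hardness results closest to ours do not exclude such progress. Those for robustness margins [10]–[13], including Fu's inapproximability theorem [12], rely on structured uncertainty. Recent ones for output feedback [14], [15] restrict the controller to be static. Affinely adjustable robust programs with uncertain recourse can be intractable [16], but this does not quantify what a particular relaxation loses. In [1], the uncertainty is a single norm-bounded block and the controller has unrestricted memory.

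### A. Contributions

We show that the relaxation of [1] marks a threshold of computational hardness.

First, for multivariable plants, it is NP-hard to find a controller that tolerates an exponentially small fraction more mismatch than the relaxation. This holds even under the promise that exponentially more is tolerable. Restricting the mismatch to be time-invariant, or allowing nonlinear controllers, does not help.

Second, for the time-varying mismatch set used in [1], exponential inapproximability persists for single-input single-output (SISO) plants.

Third, for linear controllers, we give three-step problems on which every safe design loses almost as much as the relaxation, namely about $2\|\hat{\mathbf G}\|_\infty\epsilon$ for a model $\hat{\mathbf G}$ and a small mismatch level $\epsilon$. This bound is unconditional. It is NP-hard to tell these problems from others on which the relaxation loses the same amount and almost all of the loss is avoidable.

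These are worst-case statements, and they leave room for improvements on particular plants. Their form is modelled on Håstad's optimal inapproximability results [17], in which a simple algorithm cannot be beaten. The first two reductions are elementary. The third uses Khot's smooth Label Cover [18] with standard Fourier decoding, following its use for matrix norms in [21], [22].

### B. Paper structure

Section II recalls the robust problem and its relaxation. Section III treats the tolerable mismatch, Section IV treats suboptimality, and Section V concludes. The technical proofs are in the Appendix.

### C. Notation

Bold symbols denote trajectories stacked over $t=0,\dots,N-1$ and operators acting on them. Signals vanish at negative times. Matrix norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are induced, and $\|\cdot\|_F$ is the Frobenius norm. For a row vector, $\|\cdot\|_1$ is the sum of absolute values. The $j$-th row of $H$ is $H_j$. A formula $\varphi$ is in conjunctive normal form with at most three literals per clause. Problem data are rational and encoded in binary. Constants in $O(\cdot)$ are absolute.

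## II. Problem Statement: Safe Design under Model Mismatch

We consider the setting of [1], with $m$ inputs and $p$ outputs:
$$
\mathbf y=\hat{\mathbf y}_0+\boldsymbol\delta_0+(\hat{\mathbf G}+\boldsymbol\Delta)\mathbf u+\mathbf v,\qquad u(t)=\pi_t(y(0),\dots,y(t))+w(t).\tag{1}
$$
The estimated impulse response $\hat{\mathbf G}$ is block-Toeplitz and strictly causal, and $\hat{\mathbf y}_0$ is the estimated free response. The policy $\pi$ is deterministic, and we call its values *commands*. A linear policy is written $\mathbf u=\mathbf{Ky}+\mathbf w$.

The noise satisfies $\|\mathbf v\|_\infty,\|\mathbf w\|_\infty\le1$. For the cost $J^2=\mathbb E[\|\mathbf y\|_2^2+\|\mathbf u\|_2^2]$, it has zero mean and identity covariance. At each time, $y(t)$ and $u(t)$ must lie in given polyhedra. As in the examples of [1], some coordinates may be unconstrained.

### A. Mismatch sets

We use three sets of pairs $(\boldsymbol\Delta,\boldsymbol\delta_0)$, with $\boldsymbol\Delta$ strictly causal.

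- $\mathcal E_\infty(\epsilon)$ is defined by $\|\boldsymbol\Delta\|_\infty,\|\boldsymbol\delta_0\|_\infty\le\epsilon$.
- $\mathcal E(\epsilon)$ also requires $\|\boldsymbol\Delta\|_2,\|\boldsymbol\delta_0\|_2\le\epsilon$. This is the set of [1] with $\epsilon_2=\epsilon_\infty=\epsilon$.
- $\mathcal E_{\rm d}(\epsilon)$ requires $\boldsymbol\delta_0=0$ and $(\boldsymbol\Delta\mathbf u)(t)=Du(t-1)$. Here $D$ has at most one nonzero entry in each row and column, of modulus at most $\epsilon$.

Thus $\mathcal E_{\rm d}(\epsilon)\subseteq\mathcal E(\epsilon)\subseteq\mathcal E_\infty(\epsilon)$. The smallest set contains only time-invariant errors, so any design that is safe for all compatible time-invariant plants must cover it.

A policy is *safe against* a set if the constraints hold for every mismatch in that set and every admissible noise. The *tolerable mismatch* $\epsilon^\star$ is the supremum of the levels $\epsilon$ at which some linear policy is safe against $\mathcal E(\epsilon)$.

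Two observations will be used repeatedly. First, on $\mathcal E_\infty(\epsilon)$ the error $\mathbf e=\boldsymbol\Delta\mathbf u+\boldsymbol\delta_0$ satisfies
$$
\|e(t)\|_\infty\le\epsilon\mu_t,\qquad \mu_t:=1+\max_{s<t}\|u(s)\|_\infty.\tag{2}
$$
Second, wherever $|u_i(t)|\le1$ is imposed, a safe policy must command zero, because $w_i(t)$ can take either value $\pm1$.

### B. The relaxation

We need the relaxation only for $\hat{\mathbf y}_0=0$. The nominal responses of a linear policy are
$$
\boldsymbol\Phi_{yy}=(I-\hat{\mathbf G}\mathbf K)^{-1},\quad \boldsymbol\Phi_{yu}=\boldsymbol\Phi_{yy}\hat{\mathbf G},\quad \boldsymbol\Phi_{uy}=\mathbf K\boldsymbol\Phi_{yy},\quad \boldsymbol\Phi_{uu}=I+\boldsymbol\Phi_{uy}\hat{\mathbf G}.
$$
The relaxation searches over $\mathbf K$ and $\gamma,\tau\in[0,1/\epsilon)$ with $\|\boldsymbol\Phi_{uy}\|_2\le\gamma$ and $\|\boldsymbol\Phi_{uy}\|_\infty\le\tau$. It replaces each constraint $F\mathbf y\le b$ by
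$$
\psi\|F\boldsymbol\Phi_{yy}\|_1+\|F\boldsymbol\Phi_{yu}\|_1\le b,\qquad \psi=\frac{1+\epsilon(2+\tau\|\hat{\mathbf G}\|_\infty)}{1-\epsilon\tau}.\tag{3}
$$
Input constraints are treated in the same way, with $\boldsymbol\Phi_{uy}$ and $\boldsymbol\Phi_{uu}$. Writing $J(\mathbf K)$ for the cost without mismatch, the squared objective is
$$
V=\frac{J(\mathbf K)^2+(h+4\epsilon^2)\|\boldsymbol\Phi_{yy}\|_F^2+4\epsilon^2\|\boldsymbol\Phi_{uy}\|_F^2}{(1-\epsilon\gamma)^2},\tag{4}
$$
where $h=\epsilon^2(2+\gamma\|\hat{\mathbf G}\|_2)^2+2\epsilon\|\hat{\mathbf G}\|_2(2+\gamma\|\hat{\mathbf G}\|_2)$.

**Proposition 1** ([1, Lemmas 1 and 2]). *If $\|\boldsymbol\Phi_{uy}\|_2\le\gamma<1/\epsilon$, then $J^2\le V$ for every mismatch in $\mathcal E(\epsilon)$. Every feasible policy of the relaxation is safe against $\mathcal E(\epsilon)$.*

Let $\epsilon_{\rm rel}$ be the supremum of the levels at which the relaxation is feasible, so that $\epsilon_{\rm rel}\le\epsilon^\star$. We address two questions.

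- **Q1)** How far beyond $\epsilon_{\rm rel}$ can an efficient design be guaranteed to go?
- **Q2)** How much of the relaxation's suboptimality can an efficient design be guaranteed to remove?

## III. Limits on the Tolerable Mismatch

By (2), a large input can corrupt every later measurement. A controller may therefore have to choose between driving a weak actuator now and trusting a weak sensor afterwards. We answer Q1) by encoding a formula in a sequence of such choices.

### A. The relaxation as a hardness threshold

Number the literals of $\varphi$ as $2,\dots,n$. Let $\mathcal P$ be the family of clauses. Let $\mathcal N$ consist of the pairs of complementary literals and the singleton $\{1\}$. Call $X\subseteq\{1,\dots,n\}$ a *solution* if it meets every member of $\mathcal P$ and contains no member of $\mathcal N$. A solution exists exactly when $\varphi$ is satisfiable, and it yields a satisfying assignment.

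Given an integer $\ell\ge1$, set
$$
\Lambda=2^{\ell+4},\quad b=\Lambda^{3n+3},\quad \kappa=\Lambda^2b,\quad T=n+3,\quad N=T+1,\quad\hat{\mathbf y}_0=0.
$$
The nominal plant has a separate subsystem for each $C$ in the disjoint union of $\mathcal P$ and $\mathcal N$. It has a disturbance input $d_C$, a monitored output $z_C$, and some sensors and actuators. A *sensor* $(t,\sigma)$ is an output with nominal response $\sigma d_C(\cdot-t)$. An *actuator* $(t_\alpha,U_\alpha)$ is an input $u_\alpha$. The nominal monitored output is
$$
z_C(t)=2b\Big(\sum_\alpha \frac{u_\alpha(t-T+t_\alpha)}{U_\alpha}-d_C(t-T)\Big),\tag{5}
$$
where the sum runs over the actuators of $C$. The sensors and actuators are as follows.

| Subsystem | Sensors | Actuators |
|---|---|---|
| $C\in\mathcal P$ | $(1,\kappa)$ | $(i,\Lambda^{3i+3})$ for $i\in C$ |
| $C\in\mathcal N$ | $(i+1,\Lambda^{3i})$ for $i\in C$ | $(n+1,\Lambda^3)$ |
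| Backup pair, added to every $C$ | $(T-1,\kappa)$ | $(T-1,\kappa)$ |

The constraints are $|z_C(T)|\le b$, $|d_C(t)|\le1$ for all $t$, and $|u_\alpha(t)|\le1$ for $t\ne t_\alpha$. Each subsystem must thus cancel about half of $d_C(0)$, and each actuator can be used once.

**Lemma 1.** *This instance has the following properties.*

*a) If a solution exists, some linear policy is safe against $\mathcal E_\infty(1/\Lambda)$.*

*b) If a causal policy is safe against $\mathcal E_{\rm d}((1+4/\Lambda)\Lambda^{-2})$, a solution can be read from one closed-loop simulation.*

*c) $(1-1/\Lambda)\Lambda^{-2}\le\epsilon_{\rm rel}\le4\Lambda^{-2}$.*

The proof is in Appendix A. The backup pairs always give a safe controller up to a level close to $\Lambda^{-2}$, and the relaxation certifies this controller almost exactly. Going further requires solving the formula.

**Theorem 1.** *From $\varphi$ and $\ell\ge1$ one can construct, in time polynomial in $|\varphi|$ and $\ell$, a multivariable instance with box constraints and $\epsilon_{\rm rel}>0$ such that:*

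*i) if $\varphi$ is satisfiable, a linear policy is safe against $\mathcal E_\infty(2^\ell\epsilon_{\rm rel})$;*

*ii) any causal policy that is safe against $\mathcal E_{\rm d}((1+2^{-\ell})\epsilon_{\rm rel})$ reveals a satisfying assignment in one simulation. In particular, no such policy exists if $\varphi$ is unsatisfiable.*

*Proof.* All numbers have $O(n\ell)$ bits. By Lemma 1c), $2^\ell\epsilon_{\rm rel}\le1/\Lambda$ and
$$
(1+2^{-\ell})\epsilon_{\rm rel}\ge(1+16/\Lambda)(1-1/\Lambda)\Lambda^{-2}\ge(1+4/\Lambda)\Lambda^{-2}.
$$
Apply parts a) and b). ∎

Statement i) uses the largest mismatch set and linear policies, while ii) uses the smallest set and arbitrary causal policies. The theorem therefore holds for every intermediate choice. Because ii) extracts an assignment, it also applies to algorithms that are only required to work under a promise. Unless P = NP, no polynomial-time algorithm can always return a linear controller that is safe at $(1+2^{-\ell})\epsilon_{\rm rel}$, even when $\epsilon^\star\ge2^\ell\epsilon_{\rm rel}$ is guaranteed.

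### B. One input and one output

The input-output approach is especially attractive for plants with many states and few channels. Exponential inapproximability survives in this regime. The idea is to require increasingly precise estimates of the single disturbance $w(0)$. Each level of precision is offered by two measurements, one for each literal of a variable, and selecting a literal corrupts its measurement.

**Theorem 2.** *From $\varphi$ and $\ell\ge1$ one can construct, in time polynomial in $|\varphi|$ and $\ell$, a SISO instance with interval constraints and a number $\epsilon_0>0$ such that:*

*i) if $\varphi$ is satisfiable, a linear policy is safe against $\mathcal E_\infty(2^\ell\epsilon_0)$;*

*ii) any causal policy that is safe against $\mathcal E(\epsilon_0)$ reveals a satisfying assignment in one simulation.*

*Consequently, for every fixed $c<1$, it is NP-hard to approximate $\epsilon^\star$ within a factor $2^{B^c}$ on SISO instances of bit length $B$.*

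The proof is in Appendix B. The mismatch used for ii) is time-varying, as the set $\mathcal E$ of [1] permits. Unlike Theorem 1, this result does not relate $\epsilon_0$ to $\epsilon_{\rm rel}$.

## IV. Suboptimality Analysis

We now turn to Q2), with linear policies throughout. Let $J_0$ be the least cost of a policy that is safe without mismatch, and define
$$
\operatorname{gap}(\mathbf K)=J(\mathbf K)^2/J_0^2-1.
$$
This is the suboptimality gap of [1] when the estimate happens to be exact, which the designer cannot know. Let $\overline{\operatorname{gap}}_\epsilon(\mathbf K)$ be the same expression with the worst cost over $\mathcal E(\epsilon)$ in place of $J(\mathbf K)$. Let $g_{\rm rel}(\epsilon)=\inf V/J_0^2-1$ be the suboptimality certified by the relaxation.

The construction exploits the two norms in $\mathcal E(\epsilon)$. The 2-norm bound prevents the mismatch from copying one large input to many outputs. An average of $n$ outputs is therefore vulnerable only if many inputs can be large together. The next lemma, proved in Appendix C, makes this hard to decide.

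**Lemma 2.** *Fix a rational $\theta\in(0,1)$. From $\varphi$ one can compute, in polynomial time, polynomially bounded positive integers $n,s$ and an $r\times q$ matrix $H=\operatorname{blkdiag}(H^0,H^0)$ with $q\le\theta r/s$. Every row has exactly $s$ nonzero entries, each equal to $\pm1/s$. Moreover:*

*a) if $\varphi$ is satisfiable, there is a sign vector $x$ for which at least $n$ entries of $H^0x$ equal $1$;*

*b) otherwise, $|\zeta^{\mathsf T}Hx|\le3\theta$ whenever $\|x\|_\infty\le1$, $\|\zeta\|_1\le1$ and $\|\zeta\|_2\le n^{-1/2}$.*

Take $N=3$ and $\hat{\mathbf y}_0=0$. The plant has inputs $d\in\mathbb R^q$ and $u^{\rm a}\in\mathbb R^r$. Its outputs are $y^{\rm s}\in\mathbb R^q$ and $z_{j,l}$, for $j\le r$ and $l\le n$, with nominal responses
$$
y^{\rm s}(t)=\kappa\,d(t-1),\qquad z_{j,l}(t)=u^{\rm a}_j(t-1)/\kappa-H_jd(t-2).\tag{6}
$$
Here $p=q+rn\ge4$ and $\kappa=\lceil p^3/\theta\rceil$, so that $\|\hat{\mathbf G}\|_\infty=\kappa$ and $\theta\kappa\ge64$. The only constraints are
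$$
|\bar z_j(2)|\le\tfrac32(1+1/\kappa),\qquad \bar z_j=\tfrac1n\textstyle\sum_lz_{j,l},\qquad j=1,\dots,r.\tag{7}
$$

For a policy $\mathbf K$, let $M$ be its block from $y^{\rm s}(1)$ to $u^{\rm a}(1)$, and put $k_j=sM_jH_j^{\mathsf T}$. Let $\mathbf K_k$ be the policy with $M=kH$ and all other blocks zero. Write $\nu=\kappa\epsilon$.

**Lemma 3.** *Let $k\in[1/2,1]$, and let $\theta$ be sufficiently small.*

*a) If $\mathbf K$ is feasible for the relaxation, or if $\varphi$ is satisfiable and $\mathbf K$ is safe against $\mathcal E_{\rm d}(\epsilon)$, then $\nu\le(1+1/\kappa)/2$ and $k_j\ge1/(2(1-\nu))$ for all $j$.*

*b) If $k-1/2\ge(1+10/\kappa)\nu k$, then $\mathbf K_k$ is feasible for the relaxation with $\gamma=\sqrt p$. If $\varphi$ is unsatisfiable and $k-1/2\ge4\theta\nu k$, then $\mathbf K_k$ is safe against $\mathcal E(\epsilon)$.*

*c) We have $J_0=J(\mathbf K_{1/2})$. If all $k_j\ge k$, then*
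$$
\operatorname{gap}(\mathbf K)\ge\operatorname{gap}(\mathbf K_k)=(1+O(\theta))(4k^2-1).
$$
*For $\mathbf K_k$, $\gamma=\sqrt p$ and $\nu\le1$, we have $V/J_0^2-1\le\operatorname{gap}(\mathbf K_k)+O(\theta\nu)$.*

The proof is in Appendix D. The relaxation always raises the gain from $1/2$ to about $1/(2(1-\nu))$. Whether this increase is needed depends on the formula.

**Theorem 3.** *Fix $\delta\in(0,1/2)$. From $\varphi$ one can construct in polynomial time a three-step instance whose data have polynomially bounded numerators and denominators. With*
$$
\bar\epsilon=\frac1{2\|\hat{\mathbf G}\|_\infty},\qquad \Psi(\epsilon)=\big(1-\epsilon\|\hat{\mathbf G}\|_\infty\big)^{-2}-1,
$$
*the following statements hold for all $0<\epsilon\le(1-\delta)\bar\epsilon$.*

*i) We have $(1-\delta)\bar\epsilon\le\epsilon_{\rm rel}\le(1+\delta)\bar\epsilon$ and $g_{\rm rel}(\epsilon)\le(1+\delta)\Psi(\epsilon)$. Every feasible policy of the relaxation has gap at least $(1-\delta)\Psi(\epsilon)$.*

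*ii) If $\varphi$ is satisfiable, every linear policy that is safe against $\mathcal E_{\rm d}(\epsilon)$ has gap at least $(1-\delta)\Psi(\epsilon)$. No linear policy is safe against $\mathcal E_{\rm d}((1+\delta)\bar\epsilon)$.*

*iii) If $\varphi$ is unsatisfiable, some linear policy is safe against $\mathcal E(\epsilon)$ and has $\overline{\operatorname{gap}}_\epsilon\le\delta\Psi(\epsilon)$. Moreover, $\mathbf K_1$ is safe against $\mathcal E(\bar\epsilon/\delta)$.*

*Proof.* Choose $\theta$ small in terms of $\delta$. Note that $1/\kappa\le\theta$ and $\Psi\ge2\nu$.

For $k=1/(2(1-\nu))$ we have $4k^2-1=\Psi$. Lemma 3a) and c) therefore give ii), the lower bound on the gap in i), and the upper bound on $\epsilon_{\rm rel}$.

Next, take $k=1/(2(1-\nu'))$ with $\nu'=(1+10/\kappa)\nu\le1/2$. Then $\mathbf K_k$ is feasible by Lemma 3b), and $4k^2-1=\Psi+O(\theta\nu)$. Lemma 3c) gives the rest of i).

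For iii), take $\nu'=4\theta\nu$ instead. The policy is safe and $4k^2-1=O(\theta\nu)$. Lemma 3c) and Proposition 1 give $\overline{\operatorname{gap}}_\epsilon=O(\theta\nu)$. Finally, Lemma 3b) shows that $\mathbf K_1$ is safe for $\nu\le1/(8\theta)$, and $1/(8\theta)\ge1/(2\delta)$. ∎

Any satisfiable formula thus gives a plant on which every safe linear design has gap at least $2(1-\delta)\|\hat{\mathbf G}\|_\infty\epsilon$, regardless of computational power. The next corollary shows that the slope cannot be reduced efficiently even when it is avoidable.

**Corollary 1.** *Fix $c\in(0,1)$. Consider methods that either report failure or return a linear policy safe against $\mathcal E_{\rm d}(\epsilon)$. Unless P = NP, no such polynomial-time method returns a policy with gap at most $(1-c)g_{\rm rel}$ whenever the relaxation is feasible and some linear policy safe against $\mathcal E(\epsilon)$ has $\overline{\operatorname{gap}}_\epsilon\le c\,g_{\rm rel}$. This holds already for $N=3$.*

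*Proof.* Apply Theorem 3 with $\delta=c/3$ and $\epsilon=\bar\epsilon/2$. Since $V\ge J(\mathbf K)^2$, we have $g_{\rm rel}\ge(1-\delta)\Psi$. If $\varphi$ is unsatisfiable, the method must return a policy with gap at most $(1-c)(1+\delta)\Psi<(1-\delta)\Psi$. If $\varphi$ is satisfiable, it cannot. The gap can be computed exactly because $J_0=J(\mathbf K_{1/2})$. ∎

The two mechanisms are different. In Theorem 1, a good controller is hard to find. In Theorem 3, the good controller $\mathbf K_1$ is explicit, but certifying its safety at level $(1+\delta)\bar\epsilon$ proves that $\varphi$ is unsatisfiable. Unless NP = coNP, no sound and efficiently checkable proof system has polynomial-size certificates for all these instances.

## V. Conclusions

The relaxation of [1] can be arbitrarily conservative in both the mismatch it accepts and the performance it gives up. Unless P = NP, no polynomial-time method can be guaranteed to improve on it in either respect. Table I summarizes the scope of the results.

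**Table I. Scope of the lower bounds.**

| | Channels | Horizon | Size of gains | Lower bound covers | Hardness factor |
|---|---|---|---|---|---|
| Theorem 1 | Many | Linear | Exponential | Causal policies, time-invariant mismatch | Exponential, starting at $\epsilon_{\rm rel}$ |
| Theorem 2 | One input, one output | Polynomial | Exponential | Causal policies, time-varying mismatch | Exponential |
| Theorem 3 | Many | 3 | Polynomial | Linear policies, time-invariant mismatch | Any constant, starting at $\epsilon_{\rm rel}$ and $g_{\rm rel}$ |

General guarantees of improvement must therefore rely on additional structure. One case that our constructions leave open is time-invariant mismatch with a fixed number of inputs and outputs.

## Appendix

### A. Proof of Lemma 1

Recall that $\Lambda\ge32$. Each subsystem has at most four actuators, all with $U_\alpha\ge\Lambda^3$.

**Part a).** Let $X$ be a solution. Each subsystem uses one sensor $(t,\sigma)$ and one actuator $(t_\alpha,U_\alpha)$. At time $t_\alpha$ it commands $U_\alpha/\sigma$ times the sensor's reading at time $t$.

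- For $C\in\mathcal P$, use the sensor $(1,\kappa)$ and an actuator with $i\in C\cap X$.
- For $C\in\mathcal N$, use a sensor with $i\in C\setminus X$ and the actuator $(n+1,\Lambda^3)$.

All other commands are zero. The policy is causal and meets the input constraints.

We claim that each reading used, divided by $\sigma$, is within $3/\Lambda$ of $d_C(0)$. Whenever this holds, $1+|u_\alpha(t_\alpha)|\le2U_\alpha$.

For $C\in\mathcal P$, the claim follows from (2) and $\mu_1\le2$. Now consider a sensor $(i+1,\Lambda^{3i})$ with $i\notin X$. Every nonzero command before time $i+1$ belongs to a subsystem in $\mathcal P$ and has index at most $i-1$. Hence $\mu_{i+1}\le2\Lambda^{3i}$, and the normalized error is at most $\Lambda^{-3i}+2/\Lambda\le3/\Lambda$.

Finally, $\mu_T\le2b$. By (5),
$$
|z_C(T)|\le2b(3/\Lambda+4/\Lambda^3)+1+2b/\Lambda\le b.
$$

**Part b).** Let $\epsilon=(1+4/\Lambda)\Lambda^{-2}$. We consider only runs in which the noise is zero apart from the values $d_C(0)$. In these runs $u_\alpha(t)=0$ for $t\ne t_\alpha$. For a subsystem $C$, define the residual left to its backup actuator:
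$$
\rho_C=\sum_{\alpha\text{ not backup}}u_\alpha(t_\alpha)/U_\alpha-d_C(0).
$$

Suppose that the mismatch matrix $D$ has a zero row at $z_C$ and a zero column at the backup actuator of $C$. We first show that
$$
|\rho_C|<1-3/\Lambda.\tag{8}
$$
Add an entry $\pm\epsilon$ to $D$ at that row and column. The backup input vanishes before $T-1$, so the run is unchanged before time $T$. If $\kappa\xi$ is the backup command, then $z_C(T)=2b(\rho_C+\xi)\pm\epsilon\kappa\xi$. For one of the two signs,
$$
|z_C(T)|=2b|\rho_C+\xi|+(1+4/\Lambda)b|\xi|\ge(1+4/\Lambda)b|\rho_C|.
$$
Since $(1+4/\Lambda)(1-3/\Lambda)>1$, safety implies (8).

Now simulate the *reference run*, with $D=0$, $d_C(0)=1$ for $C\in\mathcal P$, and $d_C(0)=0$ for $C\in\mathcal N$. Let $X$ be the set of indices $i$ for which some actuator $\alpha(i)$ of type $(i,\Lambda^{3i+3})$ has $|u_{\alpha(i)}(i)|\ge\Lambda^{3i+2}$. We show that $X$ is a solution.

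If $C\in\mathcal P$ does not meet $X$, then $|\rho_C|\ge1-3/\Lambda$, contradicting (8).

Suppose that $C\in\mathcal N$ is contained in $X$. For $\varsigma=\pm1$, change $d_C(0)$ to $\varsigma$. For each $i\in C$, give $D$ the entry
$$
-\varsigma\Lambda^{3i}/u_{\alpha(i)}(i)
$$
from actuator $\alpha(i)$ to the sensor $(i+1,\Lambda^{3i})$ of $C$, using the input values of the reference run. These entries occupy distinct rows and columns and have modulus at most $\Lambda^{-2}$.

Up to time $n+1$, the change in $d_C(0)$ reaches only those sensors, at the times $i+1$, and the mismatch cancels it exactly. The mismatch has no effect at other times. By induction on time, all outputs up to $n+1$ agree with the reference run. The command to the actuator $(n+1,\Lambda^3)$ of $C$ is therefore the same for both signs. One sign gives $|\rho_C|\ge1$, contradicting (8).

**Part c).** We have $\|\hat{\mathbf G}\|_\infty=\kappa$. At time $T-1$, command each backup actuator to equal the reading of its backup sensor, and set all other commands to zero. Then $\mathbf K\hat{\mathbf G}\mathbf K=0$, so $\boldsymbol\Phi_{uy}=\mathbf K$ and we may take $\gamma=\tau=1$. Each tightened input constraint has left-hand side $1$.

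For the row $F$ selecting $z_C(T)$,
$$
\|F\boldsymbol\Phi_{yy}\|_1=1+2\Lambda^{-2},\qquad \|F\boldsymbol\Phi_{yu}\|_1\le8b\Lambda^{-3}.
$$
At $\epsilon=(1-1/\Lambda)\Lambda^{-2}$, the left-hand side of (3), divided by $b$, is at most
$$
\frac{1+2\Lambda^{-2}}{1-\Lambda^{-2}}\,(1-\Lambda^{-1}+\Lambda^{-3})+8\Lambda^{-3}\le1-\Lambda^{-1}+4\Lambda^{-2}+9\Lambda^{-3}\le1.
$$
This proves the lower bound.

For the upper bound, take any feasible point and consider $C=\{1\}\in\mathcal N$. By causality and $\|\boldsymbol\Phi_{uy}\|_\infty\le\tau$, its two actuators respond to $d_C(0)$ with gains at most $\tau\Lambda^3$ and $\tau\kappa$. Hence $\|F\boldsymbol\Phi_{yu}\|_1\ge2b(1-2\tau)$, and (3) forces $\tau\ge1/4$. Since $\|F\boldsymbol\Phi_{yy}\|_1\ge1$, (3) also gives $\epsilon\tau\kappa\le b$. Thus $\epsilon\le4\Lambda^{-2}$. ∎

### B. Proof of Theorem 2

**Construction.** Let $\varphi$ have $n$ variables and clauses $C_1,\dots,C_{\bar c}$. For $j=1,\dots,3n$, put $i(j)=\lceil j/3\rceil$. The indices $3i-2$ and $3i-1$ denote the two literals of variable $i$. Define
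$$
\Lambda=2^{\ell+6}\bar c,\qquad\epsilon_0=\Lambda^{-2n-2},\qquad\eta_i=\Lambda^{-2i},\qquad\sigma_0=1,
$$
$$
P_j=\Lambda\sigma_{j-1},\qquad\sigma_j=P_j/\eta_{i(j)},\qquad U_j=P_j/\epsilon_0,\qquad L=\Lambda U_{3n}.
$$
Both $(\sigma_j)$ and $(U_j)$ grow by a factor of at least $\Lambda^3$ at each step. Also, $\sigma_j\le U_j/\Lambda^2$ and $U_1\ge\Lambda^5$.

Let $T_c=24nc$, $N=T_{\bar c}+1$, and $\hat{\mathbf y}_0=(\Lambda,0,\dots,0)$. The nonzero coefficients of the nominal impulse response are
$$
g_1=1,\qquad g_{4j}=\sigma_j\ \ (1\le j\le3n),\qquad g_{T_c-4j+2}=L/U_j\ \ (j\in C_c).
$$
The constraints are
$$
u(4j-2)\ge U_j/\Lambda^2,\qquad|y(12i)|\le P_{3i}/2,\qquad y(T_c)\ge3L.
$$
The inputs $u(12i-1)$ are free, and $|u(t)|\le1$ at all remaining times.

Write $a(t)=u(t)-w(t)$ for the commands of a policy that meets the input constraints. They vanish at multiples of $4$, and every clause coefficient has lag greater than $12n$. Therefore
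$$
y(4j)=\sigma_jw(0)+a(4j-1)+\Big[\sum_{1\le j'<j}\sigma_{j'}w(4j-4j')+w(4j-1)+v(4j)\Big]+e(4j).\tag{9}
$$
The bracket has modulus at most $4\sigma_{j-1}=4P_j/\Lambda$.

All nonzero commands occur at times in $[2,12n-1]$. The only nonzero coefficients with lags in $[T_c-12n+1,T_c-2]$ are those of clause $c$. Hence
$$
y(T_c)=L\sum_{j\in C_c}a(4j-2)/U_j+(\hat{\mathbf G}\mathbf w)(T_c)+v(T_c)+e(T_c).\tag{10}
$$

**Statement i).** We prove safety against $\mathcal E_\infty(\Lambda\epsilon_0)$. Fix a satisfying assignment, and let $\omega=y(0)/\Lambda$, so that $|\omega-1|\le1/64$. Use the following linear commands:

- $a(4j-2)=4U_j\omega$ if $j$ is a true literal, and $a(4j-2)=2U_j\omega/\Lambda^2$ otherwise;
- $a(12i-1)=-\sigma_{3i}\,y(4j)/\sigma_j$, where $j$ is the false literal of variable $i$.

All other commands are zero, and the input constraints hold.

We show by induction on $j$ that $\mu_{4j}\le5U_j$, and that $\mu_{4j}\le3U_j/\Lambda^2$ unless $j$ is a true literal. The inputs before time $4j-4$ obey both bounds because $5U_{j-1}\le5U_j/\Lambda^3$. The input $u(4j-2)$ obeys the relevant bound by construction. It remains to check $u(12i-1)$ when $j=3i$.

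For the false literal $j'$ of variable $i$, the induction hypothesis and (2) give $|e(4j')|\le3P_{j'}/\Lambda$. By (9),
$$
|y(4j')/\sigma_{j'}-w(0)|\le7\eta_i/\Lambda.\tag{11}
$$
Thus $1+|u(12i-1)|\le2\sigma_{3i}+2\le3U_{3i}/\Lambda^2$, which completes the induction.

Using (9) at $j=3i$, together with (11), gives $|y(12i)|\le14P_{3i}/\Lambda\le P_{3i}/2$.

In (10), all commands in the sum are positive and one belongs to a true literal, so the first term exceeds $3.9L$. The remaining terms have total modulus at most
$$
2\sigma_{3n}+3\bar cL/U_1+1+5\Lambda\epsilon_0U_{3n}\le4L/\Lambda.
$$
Hence $y(T_c)\ge3L$.

**Statement ii).** Simulate the policy with zero noise and zero mismatch. Call a literal $j$ *selected* if $u(4j-2)\ge U_j$ in this reference run. By (10), every clause contains a selected literal.

Suppose both literals of variable $i$ are selected. For $\varsigma=\pm1$, set $w(0)=\varsigma\eta_i$ and $v(1)=-\varsigma\eta_i$. Using the reference input values, set
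$$
\boldsymbol\Delta_{4j,\,4j-2}=-\varsigma\eta_i\sigma_j/u(4j-2),\qquad j<3i.
$$
All other noise and mismatch entries are zero.

If $i(j)=i$, then $\eta_i\sigma_j=\epsilon_0U_j$ and $u(4j-2)\ge U_j$. If $i(j)<i$, then $\eta_i\sigma_j\le\epsilon_0U_j/\Lambda^2$ and $u(4j-2)\ge U_j/\Lambda^2$. The entries thus have modulus at most $\epsilon_0$. They occupy distinct rows and columns, so the mismatch lies in $\mathcal E(\epsilon_0)$.

By induction on time, the outputs up to $12i-1$ agree with the reference run. At time $12i$, the output differs from the reference by $\varsigma P_{3i}$. The two resulting values cannot both lie in $[-P_{3i}/2,P_{3i}/2]$. Hence the selected literals are consistent and extend to a satisfying assignment.

**Size.** Each number has $O(n^2\log\Lambda)$ bits, so $B\le|\varphi|^{O(1)}\ell$. For fixed $c<1$, taking $\ell$ to be a sufficiently large power of $|\varphi|$ gives $\ell>B^c$. Statements i) and ii) then separate $\epsilon^\star\ge2^\ell\epsilon_0$ from $\epsilon^\star\le\epsilon_0$. ∎

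### C. Proof of Lemma 2

We use the following form of smooth Label Cover [18]. For each fixed $\xi>0$, there is a polynomial-time reduction from $\varphi$ to a simple bipartite graph on $\mathcal A\cup\mathcal B$ in which all vertices of $\mathcal A$ have the same degree $D_0$. The label sets are $\Sigma$ on $\mathcal A$ and $\{0,1\}^g$ on $\mathcal B$, both of constant size. Each edge carries a map $f_{ab}:\Sigma\to\{0,1\}^g$, and is satisfied if this map sends the label of $a$ to the label of $b$. The reduction has three properties.

1. If $\varphi$ is satisfiable, some labeling satisfies every edge.
2. Otherwise, every labeling satisfies at most a fraction $\xi$ of the edges.
3. For every $a$ and all distinct $\alpha,\alpha'\in\Sigma$, $\Pr_{b\sim a}[f_{ab}(\alpha)=f_{ab}(\alpha')]\le\xi$.

To see that this form holds, start from the regular gap formulas of [19]. Take $t$-tuples of clauses as $\mathcal A$, labelled by a satisfying assignment for each clause. Form neighbours by replacing $t'$ of the clauses by one variable each. Conditioning on the untouched positions and clauses gives property 2 by parallel repetition [20], for large $t'$. Two distinct labels differ at some position, which is untouched with probability $1-t'/t$. This gives property 3 for $t\ge t'/\xi$.

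Set $\xi=\theta^6/2$ and $s=D_02^g$. Define $H^1$, with rows indexed by $(a,\alpha)$ and columns by $(b,\chi)\in\mathcal B\times\{0,1\}^g$, by
$$
H^1_{(a,\alpha),(b,\chi)}=s^{-1}(-1)^{\langle f_{ab}(\alpha),\chi\rangle}\quad\text{if }b\sim a,
$$
and zero otherwise. Writing $\hat x_b(\lambda)=\mathbb E_\chi[x_{b,\chi}(-1)^{\langle\lambda,\chi\rangle}]$, we have
$$
(H^1x)_{a,\alpha}=\mathbb E_{b\sim a}\,\hat x_b(f_{ab}(\alpha)).
$$
If a labeling with right labels $\lambda_b$ satisfies every edge, then $x_{b,\chi}=(-1)^{\langle\lambda_b,\chi\rangle}$ makes at least $|\mathcal A|$ entries equal to $1$.

Now let $\varphi$ be unsatisfiable and $\|x\|_\infty\le1$. Call a row *heavy* if its entry in $H^1x$ has modulus at least $\theta$.

For fixed $a$, the rows of $sH^1$ are sign vectors on a common support. Under the uniform measure on that support, their pairwise inner products lie in $[0,\xi]$ by property 3. If $t$ of them are heavy, Cauchy–Schwarz applied to their signed sum gives $t\theta\le\sqrt{t+t^2\xi}$. Hence $t\le2/\theta^2$.

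Suppose a fraction $f$ of the vertices $a$ has a heavy row, and label each such vertex by one of its heavy rows. By Parseval's identity, $\sum_\lambda\hat x_b(\lambda)^2\le1$. We may therefore label each $b$ at random, choosing $\lambda$ with probability at least $\hat x_b(\lambda)^2$. By Jensen's inequality, the expected fraction of satisfied edges is at least $f\theta^2$. Thus $f\le\xi/\theta^2$, and there are at most $\theta^2|\mathcal A|$ heavy rows in total.

Let $q=2|\mathcal B|2^g$ and $R=\lceil sq/\theta\rceil$. Stack $R$ copies of $H^1$ to form $H^0$, and put $n=R|\mathcal A|$. Then a) holds and $q\le\theta r/s$. In the unsatisfiable case, at most $2\theta^2n$ entries of $Hx$ have modulus at least $\theta$, and all entries have modulus at most $1$. Therefore
$$
|\zeta^{\mathsf T}Hx|\le\theta\|\zeta\|_1+\sqrt{2\theta^2n}\,\|\zeta\|_2\le3\theta.\qquad∎
$$

### D. Proof of Lemma 3

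Put $\beta=(1+1/\kappa)/2$, so that the bound in (7) equals $1+1/\kappa+\beta$. Let $w^{\rm d}$, $w^{\rm a}$, $v^{\rm s}$ and $v_{j,l}$ denote the noise on the corresponding channels, and let $F_j\mathbf y=\bar z_j(2)$.

For any linear policy, the nominal response of $\bar z_j(2)$ contains the terms
$$
(M_j-H_j)w^{\rm d}(0)+M_jv^{\rm s}(1)/\kappa+w^{\rm a}_j(1)/\kappa+\tfrac1n\textstyle\sum_lv_{j,l}(2).\tag{12}
$$
For $\mathbf K_k$ there are no other terms. Its nominal worst case therefore lies below the bound in (7) by exactly
$$
(1-1/\kappa)(k-1/2).\tag{13}
$$

**Part a), feasible policies.** We have $\|M_j-H_j\|_1\ge|1-k_j|$. The diagonal blocks of $\boldsymbol\Phi_{uy}$ are those of $\mathbf K$, so $\tau\ge\|M_j\|_1\ge|k_j|$. Also, $\psi\ge1+\nu\tau$ and $\|F_j\boldsymbol\Phi_{yy}\|_1\ge1$. By (3) and (12),
$$
|1-k_j|+|k_j|/\kappa+\nu|k_j|\le\beta.\tag{14}
$$
Since $\beta<1$, this gives $k_j>0$ and $\nu\le\beta$. It also gives $(1-1/\kappa-\nu)k_j\ge(1-1/\kappa)/2$, and hence $k_j\ge1/(2(1-\nu))$.

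**Part a), safe policies.** Let $\widetilde M=(1-1/\kappa)M$. For each row $i$, restrict $\widetilde M_i-H_i$ to the columns of the diagonal block containing that row. Let $\rho$ be the largest 1-norm of these restrictions. By symmetry, assume that it is attained at a row $j$ of the first block, and let $x'$ be a sign vector attaining this norm.

By Lemma 2a), there are a sign vector $x$ and a set $S$ of $n$ rows in the second block such that $H_i(0,x)=1$ for $i\in S$. For $\omega=(x',\pm x)$, choose
$$
w^{\rm d}(0)=\omega,\qquad v^{\rm s}(1)=-\omega,\qquad w^{\rm a}_j(1)=1,\qquad v_{j,l}(2)=1\ \ (l\le n),
$$
with all other noise zero. Let $D$ match the $n$ actuators in $S$ to the $n$ outputs $z_{j,l}$, with entries $\pm\epsilon$.

Since $u^{\rm a}(0)=0$, the mismatch has no effect before time $2$. Thus $u^{\rm a}_i(1)=\kappa\widetilde M_i\omega$ for $i\in S$. Choosing the signs in $D$ to agree with these inputs, safety requires
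$$
(\widetilde M_j-H_j)\omega+\frac\nu n\sum_{i\in S}|\widetilde M_i\omega|\le\beta.
$$
Averaging over the two choices of $\omega$ gives
$$
\rho+\frac\nu n\sum_{i\in S}|\widetilde M_i(0,x)|\le\beta.
$$
Since $\widetilde M_i(0,x)\ge1-\rho$ for $i\in S$, we obtain $\rho\le\beta$ and $\rho+\nu(1-\rho)\le\beta$. These imply $\nu\le\beta$ and $1-\rho\ge(1-\beta)/(1-\nu)$. Finally, for every row $i$,
$$
(1-1/\kappa)k_i=1+s(\widetilde M_i-H_i)H_i^{\mathsf T}\ge1-\rho.
$$
As $1-\beta=(1-1/\kappa)/2$, it follows that $k_i\ge1/(2(1-\nu))$.

**Part b).** For $\mathbf K_k$ we have $\boldsymbol\Phi_{uy}=\mathbf K_k$ and $\|H\|_2\le\|H\|_F\le\sqrt p$. Under the first hypothesis $\nu\le1/2$, so $\tau=k$ and $\gamma=\sqrt p$ are admissible. Using $k\ge1/2$, the tightening adds
$$
(\psi-1)\|F_j\boldsymbol\Phi_{yy}\|_1=\frac{\epsilon(2+k+k\kappa)}{1-\epsilon k}\Big(1+\frac k\kappa\Big)\le\nu k\,\frac{(1+5/\kappa)(1+1/\kappa)}{1-1/\kappa}.
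$$
For $\kappa\ge64$, this is at most $(1-1/\kappa)(1+10/\kappa)\nu k$, which is covered by the slack (13).

Under the second hypothesis, $\epsilon\le1/(8\theta\kappa)\le1/2$. Hence $\|e(1)\|_\infty\le2\epsilon$ and $\|y^{\rm s}(1)\|_\infty\le\kappa+2$. The mismatch changes $\bar z_j(2)$ by
$$
(k/\kappa)H_je^{\rm s}(1)+F_j\boldsymbol\delta_0+F_j\boldsymbol\Delta\mathbf u,
$$
where $e^{\rm s}$ is the component of $e$ on $y^{\rm s}$. The row $F_j\boldsymbol\Delta$ has 1-norm at most $\epsilon$ and 2-norm at most $\epsilon/\sqrt n$. The only nonzero block of $\mathbf u-\mathbf w$ is $kHy^{\rm s}(1)$. By Lemma 2b), the change is at most
$$
2\epsilon/\kappa+2\epsilon+3\theta\epsilon k(\kappa+2)\le3.2\,\theta\nu k\le(1-1/\kappa)\,4\theta\nu k,
$$
where we used $\theta\kappa\ge64$. This is again covered by (13).

**Part c).** The squared nominal cost is the sum of the squares of all closed-loop coefficients. The response of each signal to its own noise, and that of $y(t)$ to $w(t-1)$, do not depend on the policy. Together they contribute
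$$
c_0=3(m+p)+2q\kappa^2+2rn/\kappa^2.
$$
The responses of $u^{\rm a}(1)$ to $w^{\rm d}(0)$ and $v^{\rm s}(1)$ are $\kappa M$ and $M$. Those of $z_{j,l}(2)$ are $M_j-H_j$ and $M_j/\kappa$. By Cauchy–Schwarz, $\|M_j\|_2^2\ge k_j^2/s$ and $\|M_j-H_j\|_2^2\ge(1-k_j)^2/s$. Consequently,
$$
J(\mathbf K)^2\ge c_0+\frac1s\sum_j\phi(k_j),\qquad\phi(k)=(\kappa^2+1+n/\kappa^2)k^2+n(1-k)^2,
$$
with equality for $\mathbf K_k$.

Since $n\le\theta\kappa$, we have $\phi'(k)=2\kappa^2k(1+O(\theta))>0$ for all $k\ge1/2$. Nominal safety implies (14) with $\nu=0$, and hence $k_j\ge1/2$. By (13), $\mathbf K_{1/2}$ is nominally safe, so $J_0=J(\mathbf K_{1/2})$.

Moreover, $c_0=O(q\kappa^2)=O(\theta r\kappa^2/s)$. Thus
$$
J_0^2=(1+O(\theta))\frac{r\kappa^2}{4s},\qquad J(\mathbf K_k)^2-J_0^2=(1+O(\theta))\frac{r\kappa^2}{s}\Big(k^2-\frac14\Big).
$$
This proves the statements about the gap.

For the last statement, $\|\hat{\mathbf G}\|_2\le\sqrt{3p}\,\kappa$ gives $h=O(\epsilon p^2\kappa^2)$. For $\mathbf K_k$, we also have
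$$
\|\boldsymbol\Phi_{yy}\|_F^2\le12p,\qquad\|\boldsymbol\Phi_{uy}\|_F^2\le p,\qquad J(\mathbf K_k)^2=O(J_0^2),\qquad J_0^2\ge\kappa^2/4.
$$
Since $(1-\epsilon\sqrt p)^{-2}=1+O(\epsilon\sqrt p)$, substitution in (4) yields
$$
V/J_0^2-1\le\operatorname{gap}(\mathbf K_k)+O(\epsilon p^3)\le\operatorname{gap}(\mathbf K_k)+O(\theta\nu).\qquad∎
$$
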